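# Worst-Case Robustness of the Anisotropic Diffusion Model of Deep Networks: A Triple Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks can be modeled by convection-diffusion equations, and isotropic diffusion makes their output certifiably robust. We study how much of this survives when the diffusion matrix depends on the state and is only known to have eigenvalues in $[1,\Lambda]$. Take zero velocity and let $q=(1+\Lambda)^2/(4\Lambda)$. Assume that the dimension $d$ is large and that $q^d$ exceeds a fixed power of $d$. We prove that the worst-case robust radius of a 99% confident prediction is $\exp(-\exp(q^{\Theta(d)}))$, and that the optimal Krylov–Safonov Hölder exponent is $\exp(-q^{\Theta(d)})$. The results cover every fixed $\Lambda>1$, and remain valid down to $\Lambda=1+C\sqrt{\log d/d}$. Our example has a 1-Lipschitz base classifier and a smooth, time-independent, rapidly oscillating diffusion matrix.

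## 1 Introduction

A residual network is a discretized dynamical system (E, 2017). When noise is injected into its layers, the averaged prediction solves a parabolic equation (B. Wang et al., 2020). The paper that motivates this work (Anonymous) derives from a list of axioms that a base classifier $f$ evolves by

$$\partial_tu=v\cdot\nabla u+\tfrac12\,\sigma:D^2u,\qquad u(\cdot,0)=f, \tag{1}$$

where $\sigma:D^2u=\sum_{i,j}\sigma_{ij}(x,t)\partial_i\partial_ju$. That paper attributes robustness to the diffusion term. Its certificate assumes that $\sigma$ is a constant multiple of the identity, as in randomized smoothing (Cohen et al., 2019). Both it and its later version (T. Wang et al., 2023) leave anisotropic diffusion open.

How much robustness does diffusion guarantee if $\sigma$ is learned, subject to $I\le\sigma\le\Lambda I$? Súkeník et al. (2022) found that certificates deteriorate in high dimension when a single noise level is chosen from the input. In (1), however, fresh noise is added at every instant. The theorem of Krylov & Safonov (1980) then gives a positive radius that depends only on $d$ and $\Lambda$.

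For elliptic equations, the estimates of Mooney (2019) give a Hölder exponent of at least $\exp(-(d\Lambda)^{O(d)})$. Safonov (1987) showed that the exponent tends to zero as $\Lambda\to\infty$ in dimension three. Guerra (2026) determined its dependence on large $\Lambda$ for divergence-form equations. These examples fix the dimension and use strong anisotropy. Networks lead to the opposite regime, with $d$ large and $\Lambda$ close to one. We know of no earlier example with a doubly exponentially small exponent in that regime.

Put $q=q(\Lambda)=(1+\Lambda)^2/(4\Lambda)$. For $d$ large and $q^d\ge d^{C_0}$, this paper contributes the following.

- We construct steady states of (1) whose Hölder exponent is at most $\exp(-q^{cd})$.
- We construct a diffusion that turns a 1-Lipschitz classifier into one with opposite 99% confident predictions at distance at most $\exp(-\exp(q^{cd}))$.
- We prove a guarantee for $v=0$ that matches both examples up to the value of $c$.

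## 2 Main Results

### 2.1 The model

Throughout, $v=0$ and the terminal time is $1$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change from line to line.

A *$\Lambda$-model* consists of a symmetric matrix field with $I\le\sigma(x,t)\le\Lambda I$ and a base classifier $f:\mathbb R^d\to[0,1]$, both smooth with bounded derivatives. Its output is $u(\cdot,1)$, where $u$ is the bounded solution of (1). The worst-case robust radius is

$$R(d,\Lambda)=\inf\{|x-y|:\ u(x,1)\ge0.99,\ u(y,1)\le\tfrac12\text{ for some }\Lambda\text{-model}\}.$$

The Krylov–Safonov exponent $\alpha(d,\Lambda)$ is the supremum of those $\alpha<1$ for which an estimate

$$\operatorname{osc}_{B_r}h\le C(d,\Lambda,\alpha)\,r^\alpha\operatorname{osc}_{B_1}h\qquad(0<r<1)$$

holds for all smooth $A,h$ with $I\le A\le\Lambda I$ and $A:D^2h=0$ in $B_1$.

Our examples require

$$d\ge C_0,\qquad q^d\ge d^{C_0}. \tag{H}$$

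For $\Lambda=1+\varepsilon\le2$ we have $\log q\asymp\varepsilon^2$. The second condition then amounts to $\varepsilon\gtrsim\sqrt{\log d/d}$.

### 2.2 Loss of robustness

**Theorem 1.** *Assume (H) and let $\alpha=\exp(-q^{cd})$. There are unit vectors $\omega_0,\omega_1$ with the following property. For every $r_0\in(0,1)$ there are a smooth matrix field $I\le A\le\Lambda I$ and a smooth $h:B_1\to[-1,1]$ with $A:D^2h=0$ such that*

$$h(r\omega_1)\ge(1-\alpha)r^\alpha,\qquad h(r\omega_0)\le-(1-\alpha)r^\alpha\qquad(r_0\le r<1).$$

The proof is in Appendix A. Appendix B uses this steady state to destroy the robustness of a regular classifier.

**Theorem 2.** *Assume (H). There are a $\Lambda$-model, with time-independent $\sigma$ and 1-Lipschitz $f$, and points $x_0,x_1$ such that*

$$u(x_1,1)\ge0.99,\qquad u(x_0,1)\le0.01,\qquad|x_0-x_1|\le\exp(-\exp(q^{cd})).$$

The example has no convection, so it also limits any certificate for the larger class (1) that uses only the eigenvalue bounds on $\sigma$ and bounds on $v$ and $\nabla f$.

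### 2.3 A matching guarantee

**Theorem 3.** *Let $d\ge1$, $\Lambda\ge1$ and $\beta=\exp(-Cd^4q^{d+3})$. Then $\alpha(d,\Lambda)\ge\beta$, and every $\Lambda$-model satisfies*

$$|u(x,1)-u(y,1)|\le2|x-y|^\beta.$$

The proof, in Appendix C, follows the Krylov–Safonov scheme with sliding paraboloids (Savin, 2007; Y. Wang, 2013). It is arranged to lose no factor $C^d$, since such a factor would swamp $q^d$ when $\Lambda$ is near one. Together, the three theorems give the following.

**Corollary 1.** *Under (H),*

$$\log\log\frac1{\alpha(d,\Lambda)}\ \asymp\ \log\log\log\frac1{R(d,\Lambda)}\ \asymp\ d\log q,$$

*with absolute implied constants. For $\Lambda=1+\varepsilon\le2$, the common order is $\varepsilon^2d$.*

The anisotropy required by (H) is optimal up to a factor $O(\sqrt{\log d})$. This follows from the classical coupling method (Ishii & Lions, 1990; Porretta & Priola, 2013), recalled in Appendix D.

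**Proposition 1.** *If $\Lambda\le1+1/(3\sqrt d)$, then $R(d,\Lambda)\ge1/5$.*

## 3 Outline of the Construction

We first build two driftless diffusions on a torus whose invariant densities barely overlap. Each may be anisotropic only on its own half of the coordinates. At every point, at least one of them is nearly isotropic.

In one step, the isotropic diffusion uses its allowance of anisotropy to concentrate on a set of measure $q^{-cd}$. On that set, the other diffusion is reset to be isotropic. Because the set is small, the reset increases its anisotropy elsewhere by only $q^{-cd}$. The step can therefore be repeated at $q^{cd}$ successive scales, and it reduces the overlap each time.

Next we take a bounded number of independent copies. This raises the overlap to a power and leaves the mixing time essentially unchanged, which yields two Lyapunov functions that are nowhere small together. Stereographic projection turns them into homogeneous barriers, and a solution is trapped between the barriers.

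Localizing oscillations through a potential is a standard device of convex integration (Müller & Šverák, 2003). Le et al. (2026) and Chen et al. (2026) use laminates of Hessians for non-divergence equations. We iterate on the adjoint equation, and treat two of its solutions at once.

## 4 Concluding Remarks

At any fixed $\Lambda>1$, eigenvalue bounds on a learned diffusion matrix certify only a triply exponentially small radius. A useful certificate for (1) needs more information, such as a bound on the derivatives of $\sigma$. Those derivatives are very large in our example, and we do not claim that training produces such coefficients.

We have not optimized the constants. Our results do not determine the constant in Corollary 1, or the behavior for $d^{-1/2}\lesssim\Lambda-1\lesssim\sqrt{\log d/d}$.

## References

- Anonymous. A framework of deep neural networks via the solution operator of partial differential equations. Manuscript under double-blind review.
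- S. Chen, N. S. Trudinger, X.-J. Wang. Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients. arXiv:2610.23596, 2026.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- W. E. A proposal on machine learning via dynamical systems. *Commun. Math. Stat.* 5, 2017.
- D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- A. Guerra. On the sharp Hölder exponent in the De Giorgi–Nash–Moser theory. arXiv:2606.28244, 2026.
- H. Ishii, P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations* 83, 1990.
- N. V. Krylov, M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Izv. Akad. Nauk SSSR*, 1980.
- N. Q. Le, Q. Sun, H. V. Tran. Unbounded variation solutions for uniformly elliptic equations in nondivergence form in dimension three. arXiv:2608.13380, 2026.
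- C. Mooney. A proof of the Krylov–Safonov theorem without localization. *Comm. PDE* 44, 2019.
- S. Müller, V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.* 157, 2003.
- A. Porretta, E. Priola. Global Lipschitz regularizing effects for linear and nonlinear parabolic equations. *J. Math. Pures Appl.* 100, 2013.
- M. V. Safonov. Unimprovability of estimates of Hölder constants for solutions of linear elliptic equations with measurable coefficients. *Mat. Sb.* 132, 1987.
- O. Savin. Small perturbation solutions for elliptic equations. *Comm. PDE* 32, 2007.
- P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.
- B. Wang, B. Yuan, Z. Shi, S. Osher. EnResNet: ResNets ensemble via the Feynman–Kac formalism for adversarial defense and beyond. *SIAM J. Math. Data Sci.* 2, 2020.
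- T. Wang, W. Tao, C. Bao, Z. Shi. An axiomatized PDE model of deep neural networks. arXiv:2307.12333, 2023.
- Y. Wang. Small perturbation solutions for parabolic equations. *Indiana Univ. Math. J.* 62, 2013.

# Appendix

## A Proof of Theorem 1

For an integer $n$, chosen in A.4, put

$$\kappa=\Lambda^{1/12},\qquad K=\kappa^2,\qquad P=q(\kappa)^{n/64},\qquad E=P^{\lceil P\rceil}.$$

Until A.4 we assume

$$P\ge\max\{P_0,\ n,\ eK,\ 1/\log\kappa\}. \tag{2}$$

Here $P_0$ is a large absolute constant. The constants in A.1–A.3 do not depend on it.

### A.1 One step

Let $\mathbb T=\mathbb R/\mathbb Z$, and split the $2n$ coordinates into blocks $I_0,I_1$ of size $n$. For $m\in(0,\infty)^{2n}$, let $\overline m$ be the average of its entries. We use the following terms.

- $m$ has *type $(b,\tau)$ with level $\lambda>0$* if $|\log(m_i/\lambda)|$ is at most $\tau$ for $i\notin I_b$ and at most $\tau+\log K$ for $i\in I_b$.
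- $m$ is *$\tau$-isotropic with level $\lambda$* if $|\log(m_i/\lambda)|\le\tau$ for all $i$.
- A pair $(m^0,m^1)$ is *$\tau$-admissible* if each $m^b$ has type $(b,\tau)$ and at least one is $\tau$-isotropic, with any levels.
- A vector field $m(x)$ is *balanced* if $\sum_i\partial_i^2m_i=0$.

The first two conditions define convex cones of pairs $(m,\lambda)$.

**Lemma 1.** *There is $B=P^{C_1}$ with the following property. If $\tau\le1$ and $(m^0,m^1)$ is $\tau$-admissible, there are balanced, mean-zero fields $N^0,N^1\in C_c^\infty((0,1)^{2n};\mathbb R^{2n})$ such that:*

1. *$(m^0+N^0,m^1+N^1)$ is $(\tau+P^{-5})$-admissible at every point;*
2. *$m_i^b/B\le m_i^b+N_i^b\le Bm_i^b$ and $|\nabla N_i^b|,|D^2N_i^b|\le Bm_i^b$;*
3. *$\displaystyle\int\big(\overline{m^0+N^0}\cdot\overline{m^1+N^1}\big)^{1/2}\le P^{-5}\big(\overline{m^0}\cdot\overline{m^1}\big)^{1/2}$.*

*Proof.* By symmetry, assume $m^1$ is $\tau$-isotropic. By scaling each vector separately, assume both levels equal $1$.

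**Step 1. A concentrated density.** Let $s=(\kappa-1)/(\kappa+1)$, so that $1-s^2=1/q(\kappa)$. The Poisson kernel $p(t)=(1-s^2)/|1-se^{2\pi it}|^2$ satisfies

$$\kappa^{-1}\le p\le\kappa,\qquad\int p=1,\qquad\int p^2=\frac{1+s^2}{1-s^2}\le q(\kappa)^2,\qquad\int\sqrt p\le q(\kappa)^{-1/4}.$$

For the last bound, write $(1-z)^{-1/2}=\sum c_jz^j$. Parseval's identity gives $\int\sqrt p=\sqrt{1-s^2}\sum c_j^2s^{2j}$. Since

$$\frac{c_{j+1}^2}{c_j^2}=\frac{(j+1/2)^2}{(j+1)^2}\le\frac{j+1/4}{j+1},$$

the sum is at most $(1-s^2)^{-1/4}$.

Hence $g(x)=\prod_{i\in I_1}p(x_i)$ satisfies $\int g=1$, $\int\sqrt g\le P^{-16}$ and $\int g^2\le P^{128}$.

Convolve the map that clips a real number to $[-16\log P,129\log P]$ with a fixed mollifier supported in $[-1,1]$. The result $F$ is 1-Lipschitz and within $1$ of the clipping map. Put

$$Z=\int e^{F(\log g)},\qquad G=Z^{-1}e^{F(\log g)},\qquad\delta=P^{-16}/Z.$$

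Since $\int\min(g,P^{129})\ge1-1/P$, we have $1/3\le Z\le3$. Consequently

$$\delta\le G\le3P^{129},\qquad\int G=1,\qquad\int\sqrt G\le6P^{-8},\qquad G=\delta\text{ where }g\le P^{-16}/e.$$

Let $G_i=\int G\,dx_i$. Changing one coordinate changes $g$, and hence $G$, by a factor of at most $K$. Thus $G_i/G\in[1/K,K]$ for $i\in I_1$, while $G_i=G$ for $i\in I_0$.

Let $\chi\in[0,1]$ be a smooth cutoff in the variable $\log g$, equal to $1$ where $g\ge P^{-17}$ and to $0$ where $g\le P^{-18}$. Markov's inequality for $\sqrt g$ gives $\chi_*:=\int\chi\le P^{-7}$. Because $eK\le P$,

$$\chi(x)<1\quad\Longrightarrow\quad G_i(x)=\delta\ \text{ for all }i. \tag{3}$$

The first four derivatives of $\log p$ are $O(\kappa^4)$. So all partial derivatives of $G_i$ and $\chi$ of order at most four are bounded by $P^C$.

**Step 2. Periodic fields.** Define

$$M_i^1=\delta+\frac{m_i^1-\delta}{1-\delta}(G_i-\delta),\qquad M_i^0=\begin{cases}\chi+(1-\chi)\dfrac{m_i^0-\chi_*}{1-\chi_*},&i\in I_0,\\[2mm] m_i^0,&i\in I_1.\end{cases}$$

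Each $M_i^b$ has mean $m_i^b$ and does not depend on $x_i$.

Set $\tau'=\tau+CP^{-6}$. The ratio $M_i^1/G_i$ is a convex combination of $1$ and $(m_i^1-\delta)/(1-\delta)$. Therefore $M^1$ has type $(1,\tau')$ with level $G$. Since $m_i^0\ge1/P$, we also have $(m_i^0-\chi_*)/(1-\chi_*)=m_i^0(1+O(P^{-6}))$. Therefore $M^0$ has type $(0,\tau')$ with level $1$.

Where $\chi=1$, the vector $M^0$ is $\tau$-isotropic. Where $\chi<1$, all entries of $M^1$ equal $\delta$, by (3).

**Step 3. Cutoffs.** Choose $\psi_0,\psi_1\in C_c^\infty((0,1)^{2n};[0,1])$ with $\psi_0=1$ on $\operatorname{supp}\psi_1$ and $|\{\psi_1\ne1\}|\le P^{-8}$. Products of one-dimensional cutoffs achieve this with derivatives of order at most four bounded by $P^C$. For an integer $L$, let

$$\widetilde M^b(x)=(1-\psi_b(x))m^b+\psi_b(x)M^b(Lx).$$

By convexity, $\widetilde M^b$ has type $(b,\tau')$. Its level is $1$ for $b=0$, and $\lambda(x)=1-\psi_1(x)+\psi_1(x)G(Lx)$ for $b=1$. All entries lie in $[P^{-18},P^{131}]$.

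The pair is $\tau'$-admissible, because one of three cases holds at each point.

- If $\psi_1(x)=0$, then $\widetilde M^1=m^1$.
- If $\psi_1(x)>0$ and $\chi(Lx)=1$, then $\widetilde M^0=M^0(Lx)$ is $\tau$-isotropic.
- If $\chi(Lx)<1$, then $\widetilde M^1$ is a convex combination of $\tau$-isotropic vectors.

**Step 4. Restoring balance.** For any smooth vector field $\Phi$, the field

$$(\mathcal B\Phi)_i=\Delta\Phi_i-\sum_j\partial_j^2\Phi_j$$

is balanced. On $\mathbb T^{2n}$, let $\Phi_i^b=\Delta^{-1}(M_i^b-m_i^b)$. This function does not depend on $x_i$, so $\mathcal B\Phi^b=M^b-m^b$.

The heat kernel of $\mathbb T^{2n}$ is a product, so it lies within $Cne^{-t}$ of $1$ in $L^1$. Integrating in $t$ shows that $\Delta^{-1}$ has norm at most $Cn$ on bounded mean-zero functions. It commutes with derivatives, so those of $\Phi^b$ of order at most four are bounded by $P^C$.

Define

$$N^b=\mathcal B\big(L^{-2}\psi_b(x)\Phi^b(Lx)\big).$$

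This field is balanced, compactly supported and of mean zero. By the product rule, $m_i^b+N_i^b=\widetilde M_i^b+O(P^C/L)$. Choose $L$, bounded by a fixed power of $P$, so that the error is at most $P^{-24}$. The relative error in each entry is then at most $P^{-6}$, which gives claims 1 and 2.

For claim 3, we have

$$\overline{m^0+N^0}\le e^2K,\qquad\overline{m^1+N^1}\le e^2K\lambda,\qquad\overline{m^0}\cdot\overline{m^1}\ge e^{-2}/K,\qquad\int\sqrt\lambda\le7P^{-8}.$$

The claim follows because $7e^3K^{3/2}P^{-8}\le P^{-5}$. ∎

### A.2 Two almost disjoint invariant densities

**Lemma 2.** *For $b=0,1$ there are smooth coefficients $a^b:\mathbb T^{2n}\to[1,\Lambda]^{2n}$ and smooth probability densities $\rho^b\ge E^{-C}$, all with $C^2$ norm at most $E^C$, such that*

$$\sum_i\partial_i^2(a_i^b\rho^b)=0,\qquad\int\sqrt{\rho^0\rho^1}\le1/E.$$

*Proof.* Put $c_*=P^{-7}/B$ and $J=\lceil6B^2/c_*\rceil$. For $j=0,\dots,\lceil P\rceil$, we construct smooth balanced fields $m^0,m^1$ on $\mathbb T^{2n}$ whose entries have mean one. At stage $j$ they are pointwise $2jP^{-5}$-admissible and satisfy

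$$(2B)^{-j}\le m_i^b\le(2B)^j,\qquad|\nabla m_i^b|\le c_*J^jm_i^b,\qquad\int\big(\overline{m^0}\cdot\overline{m^1}\big)^{1/2}\le P^{-j}. \tag{4}$$

Start with all entries equal to $1$. Given stage $j$, partition the torus into cubes $Q=x_Q+[0,J^{-j})^{2n}$. Apply Lemma 1 to the pair of values at $x_Q$, and on $Q$ set

$$\widehat m^b(x)=m^b(x)+N^b(J^j(x-x_Q)).$$

The new fields are smooth and balanced, and their means are unchanged. By (4), $|m_i^b(x)-m_i^b(x_Q)|\le2P^{-6}m_i^b(x_Q)/B$ on $Q$. Claim 2 of Lemma 1 then gives

$$\widehat m_i^b(x)=(1+O(P^{-6}))\big[m_i^b(x_Q)+N_i^b(J^j(x-x_Q))\big].$$

With Lemma 1, this proves admissibility and the first and third bounds of (4) at stage $j+1$. For the second bound,

$$|\nabla\widehat m_i^b|\le3BJ^jm_i^b(x_Q)\le6B^2J^j\widehat m_i^b\le c_*J^{j+1}\widehat m_i^b.$$

This step adds at most $B(2B)^jJ^{2j}$ to the second derivatives. So the final $C^2$ norms are at most $E^C$.

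At the last stage, the tolerance $\tau$ is at most $1/P\le\log\kappa$. Any two entries of $m^b$ therefore have ratio at most $K^2\kappa^2=\kappa^6$. Take $\rho^b=\overline{m^b}$ and $a_i^b=\kappa^6m_i^b/\rho^b\in[1,\kappa^{12}]$. ∎

### A.3 Lyapunov functions

**Lemma 3.** *There are an absolute constant $C_2$ and an absolute integer $\nu$ such that the following holds with $\Gamma=E^{C_2}$, $H=E\Gamma^2$ and $\theta=1/E$. Let $\mathbf L_b$ be the operator on $(\mathbb T^{2n})^\nu$ obtained by summing $\mathcal L_b=\sum_ia_i^b\partial_i^2$ over the factors. There are smooth positive functions $w_0,w_1$ with*

$$w_0+w_1\ge4,\qquad\mathbf L_bw_b\le-\frac{w_b}\Gamma+\frac\theta{H^2},\qquad|\nabla w_b|\le\nu\Gamma w_b,\qquad\min w_b\le\theta.$$

*Proof.* Let $V_b=\sqrt{\rho^{1-b}/\rho^b}$ and $U=U_b=e^{t\mathcal L_b}V_b$. The maximum principle, applied to $U$ and $\partial_tU$, gives $E^{-C}\le U\le E^C$ and $|\partial_tU|\le E^C$.

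With $K_*=\sup\sum_i|\nabla a_i^b|^2$, differentiation gives

$$(\partial_t-\mathcal L_b)|\nabla U|^2\le K_*|\nabla U|^2,\qquad(\partial_t-\mathcal L_b)U^2\le-2|\nabla U|^2.$$

Thus $|\nabla U|^2+K_*U^2$ is a subsolution, and $|\nabla U|\le E^C$ at all times.

The density $\rho^b$ is invariant, so $\int U\rho^b=\int\sqrt{\rho^0\rho^1}\le1/E$. Let $y(t)$ be the variance of $U$ under $\rho^b$. The Poincaré inequality for Lebesgue measure and the bounds on $\rho^b$ give

$$y'=-2\int\sum_ia_i^b(\partial_iU)^2\rho^b\le-E^{-C}y,\qquad\text{so}\qquad y(t)\le E^Ce^{-tE^{-C}}.$$

If $U(x,t)>2/E$ at some point, the gradient bound forces $U\ge3/(2E)$ on a cube of side $E^{-C}$. In that case $y(t)\ge E^{-Cn}$. Since $n\log E\le E^2$, we can choose $C_2$ so that

$$U(\cdot,\Gamma)\le2/E,\qquad|\partial_t\log U|\le\Gamma,\qquad|\nabla\log U|\le\Gamma. \tag{5}$$

Now fix $\nu=\lceil5C_2\rceil+4$ and define

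$$\Pi_b(\xi,t)=\prod_{l=1}^\nu U_b(\xi^{(l)},t),\qquad w_b=4\nu\Gamma\int_0^\Gamma e^{t/\Gamma}\,\Pi_b(\cdot,t)\,dt.$$

The gradient bound follows from (5). Also by (5), $\Pi_b(\cdot,t)\ge e^{-\nu\Gamma t}\Pi_b(\cdot,0)$, so $w_b\ge2\Pi_b(\cdot,0)$. Since $\Pi_0(\cdot,0)\Pi_1(\cdot,0)=1$, we obtain $w_0+w_1\ge4$.

Because $\mathbf L_b\Pi_b=\partial_t\Pi_b$, integration by parts gives

$$\mathbf L_bw_b\le-w_b/\Gamma+12\nu\Gamma(2/E)^\nu.$$

Multiplied by $H^2$, the last term equals $12\nu2^\nu E^{2+5C_2-\nu}$, which is at most $\theta$ when $P_0$ is large. Finally, at a minimum of $w_b$ we have $\mathbf L_bw_b\ge0$, and so $w_b\le\Gamma\theta/H^2\le\theta$. ∎

### A.4 Homogeneous barriers

**Parameters.** Take $n=\lfloor(d-11)/(2\nu)\rfloor$. We have $q(\kappa)=\cosh^2(\frac12\log\kappa)$, and $t^{-2}\log\cosh t$ is decreasing. Hence $q(\kappa)\ge q^{1/144}$ and $P\ge q^{cd}$.

For $C_0$ large, (H) gives $P\ge d\ge P_0$. The rest of (2) follows from two observations.

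- If $\kappa\le16$, then $eK\le P_0$. Otherwise $q(\kappa)\ge\sqrt\kappa$, so $P\ge\kappa^{n/128}\ge eK$.
- From $1\le\log P\le n(\log\kappa)^2$ we get $1/\log\kappa\le\sqrt n\le P$.

Regard $w_b$ and $\mathbf L_b$ as periodic on $\mathbb R^{d-1}$. There are at least ten unused coordinates, and we give each of them the coefficient $\Lambda$. Lemma 3 is unaffected. Fix $b$ and write $\mathbf L_b=\sum_{i<d}a_i\partial_i^2$. Then $S=\sum_{i<d}a_i$ lies in $[10\Lambda,d\Lambda]$.

**Coordinates.** Let $\mathcal Z$ be the closed negative $x_d$-axis. For $x=(x',x_d)\notin\mathcal Z$, put

$$r=|x|,\qquad\ell=r+x_d,\qquad\zeta=x'/\ell,\qquad\varphi=r/\ell=(1+|\zeta|^2)/2.$$

These are stereographic coordinates, in which $|dx|^2=dr^2+\ell^2|d\zeta|^2$. So $e_0=\nabla r$ and $e_i=\ell\nabla\zeta_i$ form an orthonormal frame. Define

$$A_b=e_0\otimes e_0+\sum_{i<d}a_i(H\zeta)\,e_i\otimes e_i,\qquad\mathcal A=r^2A_b:D^2.$$

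Then $I\le A_b\le\Lambda I$. For any function $F$ homogeneous of degree zero,

$$A_b:D^2(r^\gamma F)=r^{\gamma-2}\big[\mathcal AF+\gamma(\gamma-1+S)F\big]. \tag{6}$$

**Two inequalities.** We have $|\nabla\ell|^2=2\ell/r\le4$ and $D^2\ell=(I-e_0\otimes e_0)/r$. These give $A_b:D^2(1/\ell)\le(4\Lambda-S)/(r\ell^2)$. Applying (6) with $\gamma=-1$ and $F=\varphi$ yields

$$\mathcal A\varphi\le(S-2)\varphi-(S-4\Lambda)\varphi^2\le S(\varphi-0.6\varphi^2). \tag{7}$$

Differentiating $\ell\zeta_i=x_i$ twice and using $|\zeta_i|\le r/\ell$ gives $\|D^2\zeta_i\|_{\rm op}\le5/\ell^2$. By the chain rule and Lemma 3,

$$\begin{aligned}\mathcal A[w_b(H\zeta)]&\le\varphi^2\big(H^2\mathbf L_bw_b+5H\Lambda d^2|\nabla w_b|\big)\\&\le\varphi^2\Big(-\frac{H^2}{2\Gamma}w_b+\theta\Big)\le-Sw_b+\theta\varphi^2.\end{aligned} \tag{8}$$

Here we used $\varphi\ge1/2$ and $E\ge10\nu\Lambda d^2$. The latter holds because $\Lambda\le P^6$ and $d\le P$.

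**The barriers.** Let $W_b=w_b(H\zeta)+\theta\varphi$. Since $S\ge10$, inequalities (7) and (8) give

$$\mathcal AW_b\le-SW_b+\theta S(2\varphi-\varphi^2/2)\le S(2\theta-W_b).$$

Put $\alpha_0=4\theta$. By (6),

$$r^{2-\alpha_0}A_b:D^2\big[r^{\alpha_0}(1-W_b)\big]\ge SW_b-2\theta S+\tfrac12\alpha_0S-\alpha_0SW_b\ge0.$$

Also $A_b:D^2(1/r)=(2-S)/r^3<0$. With $\eta=\alpha_0r_0^{1+\alpha_0}/2$, define on $\overline B_1\setminus\mathcal Z$

$$h_-=r^{\alpha_0}(1-W_1)-\eta/r,\qquad h_+=r^{\alpha_0}(W_0-1)+\eta/r.$$

These functions satisfy

$$A_1:D^2h_-\ge0,\qquad A_0:D^2h_+\le0,\qquad h_-<1,\qquad h_+>-1,\qquad h_+-h_->2\eta.$$

The last inequality uses $w_0+w_1\ge4$. Moreover, $h_\pm\to\pm\infty$ at $\mathcal Z$.

### A.5 A solution between the barriers

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\eta,\infty)$. For $|s|\le1$, set

$$\mathbf A(x,s)=I+\chi(s-h_-(x))(A_1-I)+\chi(h_+(x)-s)(A_0-I).$$

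The two cutoffs are never both nonzero, and both vanish near $\mathcal Z$. So $\mathbf A$ is smooth on $\overline B_1\times[-1,1]$, and $I\le\mathbf A\le\Lambda I$. A partition of unity gives smooth data $g:\partial B_1\to[-1,1]$ with $h_-\le g\le h_+$.

We use three standard facts about the Dirichlet problem in a ball with smooth data (Gilbarg & Trudinger, 2001, Chapter 9).

- For continuous uniformly elliptic coefficients there is a unique $W^{2,p}$ solution, $p>d$. Its norm is controlled by the data, the ellipticity and the modulus of continuity.
- The solution obeys a global Hölder estimate that does not depend on that modulus.
- If the coefficients are $C^{k,\gamma}$, the solution is $C^{k+2,\gamma}$ in the interior.

Map each continuous $k:\overline B_1\to[-1,1]$ to the solution of $\mathbf A(x,k(x)):D^2h=0$ with data $g$. The maximum principle gives $|h|\le1$. The map is continuous in the uniform norm by the first fact and compact by the second. Schauder's theorem provides a fixed point $h$, which is smooth in $B_1$ by the second and third facts. Put $A(x)=\mathbf A(x,h(x))$.

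The open set $\{h<h_-\}$ stays away from $\mathcal Z$, and $A=A_1$ on it. There $h_--h$ is a positive subsolution with zero boundary values, so the set is empty. In the same way, $h\le h_+$.

Let $\xi_b\in[0,1]^{d-1}$ minimize $w_b$, and let $\omega_b$ be the unit vector with $\zeta=\xi_b/H$. Along its ray, $\varphi\le1$ and $W_b\le2\theta=\alpha_0/2$. For $r\ge r_0$ we have $\eta/r\le\alpha_0r^{\alpha_0}/2$. This proves the inequalities of Theorem 1 with $\alpha_0$ in place of $\alpha$.

Finally, $\alpha_0=4/E\le e^{-P}\le\exp(-q^{cd})$, and increasing the exponent only weakens the inequalities. ∎

## B Proof of Theorem 2

Write $x=(y,z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $d_1=\lfloor d/2\rfloor$. After enlarging $C_0$, apply Theorem 1 in dimension $d_1$ with $r_0=e^{-1/(1000\alpha)}$. Then $h(r_0\omega_1)\ge0.998$ and $h(r_0\omega_0)\le-0.998$. Outside $B_{1/2}$, use a smooth cutoff to interpolate $A$ to $I$ and $h$ to $0$.

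Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $-1/2$ and to $1$ above $1/2$. With $R=100\sqrt{\Lambda d}$, define

$$\sigma(y,z)=A(y/R)\ \oplus\ \big[1+(\Lambda-1)\chi(h(y/R))\big]I_{d_2}.$$

Let $\mu\ge\sqrt{d_2-1}$ be the mean norm of a standard Gaussian vector in $\mathbb R^{d_2}$. Let $f$ be a smooth, nondecreasing, 1-Lipschitz function of $|z|$, equal to $0$ for $|z|\le\mu+4$ and to $1$ for $|z|\ge\mu+6$. Since $(\sqrt\Lambda-1)^2\ge\log q$, hypothesis (H) gives $\sqrt\Lambda(\mu-4)\ge\mu+6$.

We have $u(x,1)=\mathbb E_xf(Y_1,Z_1)$, where $(Y,Z)$ is the driftless diffusion with covariance $\sigma$. Start it at $x_1=(Rr_0\omega_1,0)$, and consider three events.

- $Y$ leaves $B_{R/2}$ by time $1$. By Doob's inequality, this has probability at most $16\Lambda d/R^2=0.0016$.
- Before that exit, the nonnegative martingale $1-h(Y_t/R)$ reaches $1/2$. It starts at or below $0.002$, so this has probability at most $0.004$.
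- The Brownian motion $B'$ driving $Z$ has $|B'_1|<\mu-4$. By Gaussian concentration, this has probability at most $e^{-8}$.

Outside these events, $Z_1=\sqrt\Lambda B'_1$ and $f(Y_1,Z_1)=1$. Hence $u(x_1,1)\ge0.99$. From $x_0=(Rr_0\omega_0,0)$, the same argument gives $Z_1=B'_1$ and $|Z_1|\le\mu+4$ with probability at least $0.99$. Hence $u(x_0,1)\le0.01$.

Finally,

$$|x_0-x_1|\le200\sqrt{\Lambda d}\,\exp\big(-\exp(q^{cd_1})/1000\big).$$

Using $\Lambda\le4q$ and (H), this is at most $\exp(-\exp(q^{cd}))$ after decreasing $c$. ∎

## C Proof of Theorem 3

Rescale time so that $u_t=\sigma:D^2u$. In Steps 1–3, $u$ is a positive solution on $[-1,2]^d\times[0,3]$. Every set to which we apply Steps 1 and 2 lies in this region.

**Step 1. A barrier.** We claim that if $s<t_*$ and $\ell|x_*-y|\le t_*-s$, then

$$\min_{\overline B_\ell(y)}u(\cdot,s)\le\exp\big(8\Lambda^2d^2(t_*-s)/\ell^2\big)\,u(x_*,t_*). \tag{9}$$

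Scale to $\ell=1$ and $s=0$. Put $b=(x_*-y)/t_*$, so that $|b|\le1$, and let $\psi=1-|x-y-bt|^2$. In the tube $\{\psi>0\}$,

$$e^{8\Lambda^2d^2t}(\partial_t-\sigma:D^2)\big(e^{-8\Lambda^2d^2t}\psi^2\big)\le-8\Lambda^2d^2\psi^2+(12+4\Lambda d)\psi-8\le-8(\Lambda d\psi-1)^2.$$

Comparison with $u$ in the tube proves (9).

**Step 2. A measure estimate.** Consider a parabolic box, rescaled to $\mathcal K=[0,1]^d\times[0,1]$. Suppose $u(x_*,t_*)\le\lambda$, where $2\le t_*\le48$ and $\|x_*-x\|_\infty\le4$ for all $x\in[0,1]^d$. We claim that

$$|\{u\le M\lambda\}\cap\mathcal K|\ge\mu|\mathcal K|,\qquad M=\exp(C\Lambda^2d^4),\quad\mu=q^{-d-1}/3. \tag{10}$$

Let $\ell=1/(100d)$ and $\tilde u=\ell^2u/(M\lambda)$. Fix $y\in[3\ell,1-3\ell]^d$ and $s\in(0,1/2)$. By (9), some point of $\overline B_\ell(y)$ has $\tilde u\le\ell^2/3$ at time $s+\ell^2$.

The paraboloid $t-s-|x-y|^2/2$ exceeds $\tilde u$ at that point. It lies strictly below $\tilde u$ on the parabolic boundary of $B_{2\ell}(y)\times(s,s+\ell^2]$. So it has a first contact point inside this cylinder. At that point,

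$$u\le M\lambda,\qquad I+D^2\tilde u\ge0,\qquad1-\tilde u_t\ge0,\qquad(y,s)=\big(x+\nabla\tilde u,\ t-\tilde u-\tfrac12|\nabla\tilde u|^2\big).$$

The last formula defines a smooth map with Jacobian $(1-\tilde u_t)\det(I+D^2\tilde u)$. The equation gives

$$(1-\tilde u_t)+\sigma:(I+D^2\tilde u)=1+\operatorname{tr}\sigma.$$

By the arithmetic-geometric mean inequality, the Jacobian at a contact point is at most

$$\frac1{\det\sigma}\Big(\frac{1+\operatorname{tr}\sigma}{d+1}\Big)^{d+1}\le q^{d+1}.$$

The last step is Kantorovich's inequality: the arithmetic mean of numbers in $[1,\Lambda]$ is at most $q$ times their harmonic mean, and hence at most $q$ times their geometric mean. The pairs $(y,s)$ fill a set of measure at least $1/3$, so the area formula proves (10).

**Step 3. A covering with dimension-free loss.** Let $D=[0,1)^d\times[0,1)$. Fix $z_*\in[0,1]^d\times[2,3]$, and put $E_j=\{u\le M^{j+1}u(z_*)\}$.

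A *box of level $k$* is a half-open cell of the grid with spatial side $2^{-k}$ and duration $4^{-k}$. Any two boxes are nested or disjoint. By (10), $E_0$ meets every level-2 box in $D$.

Take $z=(x,t)\in D\setminus E_j$ with $t<13/16$. For $k\ge2$, let $\mathcal K_k(z)\subset D$ be the level-$k$ box containing $z$, shifted forward in time by twice its duration. The box $\mathcal K_2(z)$ meets $E_j$. Since $E_j$ is closed and these boxes shrink to $z$, there is a largest $k$ for which $\mathcal K_k(z)$ meets $E_j$. Select the box $\mathcal K_{k+1}(z)$.

The selected box is disjoint from $E_j$. When it is rescaled to unit size, a point of $E_j\cap\mathcal K_k(z)$ has time in $[2,11]$ and lies within sup-distance $2$ of every point of the spatial cube. By (10), $E_{j+1}$ fills at least a fraction $\mu$ of the selected box.

Let $U_j$ be the union of all selected boxes. Passing to the maximal ones gives

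$$|(E_{j+1}\setminus E_j)\cap D|\ge\mu|U_j|.$$

Now fix $x$. Every time $t$ considered above lies in the fivefold concentric dilate of a grid interval $I$ with $\{x\}\times I\subset U_j$. Passing to maximal intervals and integrating in $x$ gives $5|U_j|\ge|D\setminus E_j|-3/16$. Therefore

$$|D\setminus E_j|\le\tfrac3{16}+(1-\mu/5)^j,$$

which is less than $1/2$ for $j=\lceil10/\mu\rceil$.

Consequently, if $u\ge1/2$ on at least half of $D$, then

$$u(z_*)\ge\tfrac12M^{-j-1}\ge\gamma:=\exp(-Cd^4q^{d+3}),$$

where we used $\Lambda\le4q$.

**Step 4. Decay of oscillation.** Normalize an arbitrary solution to take values in $[0,1]$ on $[-1,2]^d\times[0,3]$. Apply Step 3 to $u$ or to $1-u$, adding a positive constant and letting it tend to zero. With $Q_r=[-r,r]^d\times[-r^2,0]$, translation and scaling give

$$\operatorname{osc}_{Q_{r/4}}u\le(1-\gamma)\operatorname{osc}_{Q_r}u.$$

Iterating, we obtain $\operatorname{osc}_{Q_r}u\le(1-\gamma)^{-1}(r/R)^{\gamma/2}\operatorname{osc}_{Q_R}u$ for $r\le R$.

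Taking $R=1/2$ gives the estimate for $\Lambda$-models with $\beta=\gamma/2$. Taking a time-independent solution and $R=1/(2\sqrt d)$ gives $\alpha(d,\Lambda)\ge\beta$. ∎

## D Proof of Proposition 1

We show that $u(x,t)-u(y,t)\le\omega$, where $\omega=(r^2/t)^{1/4}$ and $r=|x-y|$. This gives $R(d,\Lambda)\ge0.49^2>1/5$.

Suppose the inequality fails. Then, for small $\iota>0$, the function

$$u(x,t)-u(y,t)-\omega-\iota\big(|x|^2+|y|^2+2\Lambda d\,t\big)$$

attains a positive maximum at a point with $0<r^2<t\le1$.

At that point, let $e=(x-y)/r$, $S_1=\sigma(x,t)^{1/2}$ and $S_2=\sigma(y,t)^{1/2}(I-2e\otimes e)$. Let $\mathcal L$ be the constant-coefficient generator of $(S_1B_t,S_2B_t)$, where $B$ is a Brownian motion.

At the maximum, $\partial_t-\mathcal L$ annihilates $u(x,t)-u(y,t)$ and is nonnegative on the penalty. Hence $(\partial_t-\mathcal L)\omega\le0$ there.

On the other hand, $S_1-S_2$ differs from $2e\otimes e$ by at most $\Lambda-1\le1/(3\sqrt d)$ in operator norm. So $(S_1-S_2)B_1$ has variance at least $25/9$ along $e$, and total variance at most $1/9$ orthogonal to $e$. It follows that

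$$(\partial_t-\mathcal L)\omega\ge\frac\omega{r^2}\Big(-\frac14+\frac{25}{72}-\frac1{36}\Big)>0,$$

a contradiction. ∎
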